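# The Price of Attribution: Reopening a Self-Reinforcing Market at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a self-reinforcing market be disturbed before its single history reveals what productive inputs contributed? Left alone, a strongly reinforced market never reveals it. This paper finds the least costly remedy in logit markets with finitely many agents, fixed verified inputs, and a known feedback function that is regularly varying with exponent $\rho>1$. A regulator who does not know the contribution parameter may use any adaptive subsidy. To estimate a real-analytic contribution functional within $\varepsilon$, the necessary and sufficient deadweight loss, measured transaction by transaction as relative entropy, is asymptotically $\Pi\log(1/\varepsilon)$. The constant $\Pi$ is explicit and equals $2\rho^2/(\rho-1)$ in a duopoly. The necessary and sufficient number of diverted transactions is $\varepsilon^{-(2\rho-2)/(2\rho-1)+o(1)}$. A conventional randomized trial costs order $\varepsilon^{-2}$ on both measures. One policy approaches both limits at every parameter. Below either limit, every method fails outside a parameter set of locally vanishing measure. The policy steers the market toward its unknown tipping point and then withdraws.

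**Keywords:** increasing returns; path dependence; identification; adaptive experimentation; nonlinear urns; competition policy

**JEL classifications:** C13; C44; C61; D83; L41

## 1. Introduction

A platform suspects that its leading seller owes as much to an early lead as to a better product. Waiting will not settle the question, because the rivals have stopped receiving customers. The platform could suspend its ranking and run a randomized trial. Each further digit of accuracy would then multiply by one hundred the number of customers sent where they would not have gone.

Erlic (2026) explains why waiting fails. Strong reinforcement leaves a finite *comparison budget*, the total probability that rewards go to someone other than the current leader. Different contribution parameters then generate equivalent laws, and no estimator is consistent. He recommends institutions that preserve comparison and observes that their value depends on their cost. That cost is left undetermined.

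This paper determines it for his reinforced market with fixed inputs, when feedback is known and grows like a power $\rho>1$. There are three findings.

First, the deadweight loss of attribution is proportional to the number of digits learned. I give the exact constant for every number of agents, every configuration of inputs, and every identifiable real-analytic functional. The lower bound covers all adaptive policies and estimators, apart from the unavoidable exception of a lucky guess.

Second, accuracy $\varepsilon$ requires about $\varepsilon^{-2}$ comparisons but only $\varepsilon^{-\gamma+o(1)}$ diverted transactions, where $\gamma=(2\rho-2)/(2\rho-1)<1$. Error therefore falls faster than the reciprocal of the number of diversions. Almost all the evidence arrives after intervention has ended.

Third, the cheapest policy can protect a competitor that plays no part in the final estimate. Such a competitor helps the regulator locate the tipping point of the others.

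The closest statistical results concern markets that are left alone: Erlic's theorem and the single-path inconsistency results of Le Goff and Soulier (2017). Oliveira (2009) and Gottfried and Grosskinsky (2024) calculate how rarely an unregulated loser survives for long. A change of measure based on their tail probabilities gives the lower constant $2(\rho-1)$ for a duopoly. The true constant is larger by the factor $\rho^2/(\rho-1)^2$, because the tipping point must be learned. Shah, Blanchet, and Johari (2018) and Zhou et al. (2021) intervene in reinforced markets with a different aim. They observe separate payoff signals and seek to make the best alternative dominant. Logarithmic payments in the latter paper buy the selection of a winner, whereas here they buy polynomially many comparisons among rivals.

Several tools are borrowed. The exponential clocks are Rubin's (Davis, 1990). The square-root window around a tipping point appears in Mitzenmacher, Oliveira, and Spencer (2004). Relative entropy is a standard control cost (Todorov, 2009). Reflection of unstable roots by minimum-energy regulators, and the associated completion of squares, are classical (Kwakernaak and Sivan, 1972). So is the logarithmic cost of tracking an unknown target (Lai and Robbins, 1979). To my knowledge, the two sharp attribution costs and the role of nested control groups are new.

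## 2. The Regulated Market and Its Costs

There are $n\ge2$ agents with verified profiles $x_i\in\mathbb R^d$ whose differences span $\mathbb R^d$. The contribution parameter $\beta\in\mathbb R^d$ is unknown. Write $q_i=\exp(x_i^\top\beta)$. Let $N_i(t)$ count the rewards of agent $i$ through date $t$, with $N_i(0)=0$.

The feedback function $g$ is known, positive, nondecreasing, and regularly varying with index $\rho>1$. This means that $g(\lfloor cm\rfloor)/g(m)\to c^\rho$ for every $c>0$. The leading example is $g(m)=(a+m)^\rho$ with $a>0$.

Before each reward, a regulator chooses subsidies $u_{it}\in[-\infty,\infty)$, not all equal to $-\infty$. The next recipient $J_{t+1}$ has conditional law

$$p_{it}(\beta)=\frac{q_i\,g(N_i(t))\,e^{u_{it}}}{\sum_j q_j\,g(N_j(t))\,e^{u_{jt}}}.\tag{1}$$

A *policy* may depend on the history and on an independent random seed, but not on $\beta$. This covers exclusion, direct awards, randomized exposure, and any change to the ranking rule. Let $p^0_t$ denote (1) at the same counts with $u_t=0$. The two costs are

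$$L=\sum_{t\ge0}\mathrm{KL}(p_t\,\|\,p_t^0),\qquad D=\sum_{t\ge0}\mathrm{TV}(p_t,p_t^0).\tag{2}$$

The first is *deadweight loss*. Suppose a customer values agent $i$ at $\log q_i+\log g(N_i)$ plus a standard Gumbel shock, and subsidies are transfers. The surplus lost on that customer is then exactly the corresponding term of $L$. The second cost counts *diverted transactions*. Each term is the smallest probability of overriding the customer that turns $p_t^0$ into $p_t$.

The target is a nonconstant real-analytic function $\psi$ on $\mathbb R^d$, scalar or vector valued. Examples include $\beta$ itself, one coefficient, and the odds advantage $q_i/q_j$. An estimator $\hat\psi$ may use the complete infinite history.

For a nonempty set $S$ of agents, let $V_S$ be the span of the differences of their profiles. Call $S$ *sufficient* if $\psi(\beta)$ depends only on the projection of $\beta$ onto $V_S$. The full set is sufficient, and no singleton is.

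## 3. The Price of Attribution

Put $w_i=q_i^{-1/(\rho-1)}$. A group of agents is at its *tipping point* when their counts are proportional to these weights. Weaker inputs are then just offset by stronger position. Define

$$I_S=\sum_{i\in S}w_i(x_i-\bar x_S)(x_i-\bar x_S)^\top,$$

where $\bar x_S$ is the $w$-weighted mean profile in $S$. For $S\subseteq A$, with $+$ denoting the pseudoinverse, let

$$r(S,A)=|S|-1+\frac{2\rho-1}{(\rho-1)^2}\operatorname{tr}(I_SI_A^{+}),\qquad \gamma=\frac{2\rho-2}{2\rho-1}.\tag{3}$$

The *price of attribution* is

$$\Pi(\beta)=2(\rho-1)(1-\gamma)\min_{\substack{A_0\subseteq A_1\subseteq\cdots\\ A_0\text{ sufficient}}}\ \sum_{j\ge0}\gamma^j\,r(A_j,A_{j+1}).\tag{4}$$

This is a discounted dynamic program on a finite state space. Its value is continuous in $\beta$.

**Theorem 1 - The price of attribution.** Consider the market of Section 2 and fix $\eta\in(0,\gamma)$. All limits are as $\varepsilon\to0$.

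1. There is a family of policies and estimators, indexed by $\varepsilon$, such that for every $\beta$,
$$\mathbb P_\beta\Big(|\hat\psi-\psi(\beta)|\le\varepsilon,\ \ L\le(\Pi(\beta)+\eta)\log\tfrac1\varepsilon,\ \ D\le\varepsilon^{-\gamma-\eta}\Big)\to1.$$

2. For every family of policies and estimators and every bounded open set $\Theta$,
$$\int_\Theta\mathbb P_\beta\Big(|\hat\psi-\psi(\beta)|\le\varepsilon,\ \ L\le(\Pi(\beta)-\eta)\log\tfrac1\varepsilon\Big)\,d\beta\to0.$$

3. For every such family and set,
$$\int_\Theta\mathbb P_\beta\Big(|\hat\psi-\psi(\beta)|\le\varepsilon,\ \ D\le\varepsilon^{-\gamma+\eta}\Big)\,d\beta\to0.$$

The lower bounds cannot hold at each separate parameter, since a constant guess is free and is correct somewhere. They imply that no cheaper procedure succeeds throughout any set of positive measure, even with a small fixed probability.

*Outline of the proof.* Precision $\varepsilon$ requires the members of a sufficient set to collect about $B=\varepsilon^{-2}$ rewards each. A group held within $t^{-1/2}$ of its tipping shares until date $t$ remains contested until about $t^{1/\gamma}$. Steering can therefore stop at $B^\gamma$, after about $B^{\gamma/2}=\varepsilon^{-\gamma}$ diversions.

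Steering a group $S$ while learning from a larger group $A$ costs $(\rho-\frac12)r(S,A)$ per unit of logarithmic time. The additional members of $A$ must last until $B^\gamma$, so they must be steered until $B^{\gamma^2}$. Repeating this calculation produces (4). For the converse, the final counts under any policy define such nested groups, and a Lyapunov inequality charges the policy the same rate for each. The Technical Appendix gives the complete argument.

**Corollary 1 - Closed forms.** Let $\sigma+1$ be the smallest size of a sufficient set. Then

$$2\sigma(\rho-1)\le\Pi(\beta)\le\frac{2\sigma\rho^2}{\rho-1}.$$

The upper bound is attained when the profiles are affinely independent. In particular, a duopoly has $\Pi=2\rho^2/(\rho-1)$ at every $\beta$.

A finite comparison budget does not by itself make the price logarithmic. The growth of $g$ matters.

**Proposition 1 - Exponential feedback.** Replace $g$ by $g(m)=e^{cm}$ with $c>0$. If $\mathbb P_\beta(|\hat\psi-\psi(\beta)|\le\varepsilon)\to1$ throughout a ball, then the supremum of $\mathbb E_\beta L$ over that ball is at least $\varepsilon^{-2+o(1)}$.

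## 4. Tipping Points and Control Groups

The policy has a simple form. Under power feedback, it temporarily changes the exponent from $\rho$ to $1-\rho$ around the estimated tipping point. The market stays so close to that point that the subsidy at date $t$ has order $t^{-1/2}$. The loss from a small subsidy is quadratic in its size, and the sum of $1/t$ is logarithmic.

The duopoly price is not monotone in reinforcement. When $\rho$ is large, the tipping point is very unstable. When $\rho$ is near one, its location is very sensitive to $\beta$. Quadratic feedback is cheapest, with loss asymptotic to $8\log(1/\varepsilon)$ and $\varepsilon^{-2/3+o(1)}$ diversions.

A third firm can lower the price. Take $\rho=3/2$, scalar inputs $0,1,2$, and $\psi(\beta)=\beta$, and evaluate at $\beta=0$. Any two firms are sufficient, and a market containing only those two has price $9$. Let $S$ contain the first two firms and $A$ all three. Then $\gamma=1/2$, $r(S,A)=3$, and $r(A,A)=10$. The optimal chain is $S,A,A,\ldots$, and

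$$\Pi=\tfrac12(3+10)=6.5.$$

The regulator protects the third firm early, releases it, and learns from its remaining sales where to steer the other two. Its sales do not enter the final estimator.

## 5. Competition Policy and Merit-Sensitive Taxation

Erlic argues that apparently duplicative competitors can be informational complements. Formula (4) measures that complementarity. In the example, removing a firm that is unnecessary for identification raises the price of attribution by 38 percent.

The result also separates two obstacles to merit-sensitive taxation. When position is observed and feedback is polynomial, the shortage of comparison can be overcome at logarithmic deadweight loss. When each agent has an unrestricted latent position, Erlic's exact equivalence between contribution and position survives every subsidy of the form (1).

The scope of the price should be kept in view. The loss $L$ takes each customer's current preferences as given. If concentration creates real network benefits, postponing it has a further cost that $L$ omits. The regulator knows $g$, inputs do not respond to the policy, and about $\varepsilon^{-2}$ transactions must still take place. The theorem gives leading-order costs for fixed $\rho$.

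## 6. Conclusion

In a logit market with fixed inputs and known, regularly varying superlinear feedback, the missing evidence about contribution has an exact asymptotic price. Each additional digit adds the same deadweight loss. A regulator reaches that price by balancing the market early and letting it generate the remaining comparisons without further intervention.

## References

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Davis, B. (1990). Reinforced random walk. *Probability Theory and Related Fields*, 84, 203-229.

Erlic, M. (2026). Shadow futures: Contribution uncertainty and the self-reinforcing market. Working paper, revised July 2026.

Gottfried, T., and Grosskinsky, S. (2024). Tails of explosive birth processes and applications to non-linear Pólya urns. arXiv:2406.15006.

Holley, R., and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46, 1159-1194.

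Kwakernaak, H., and Sivan, R. (1972). *Linear Optimal Control Systems*. Wiley.

Lai, T. L., and Robbins, H. (1979). Adaptive design and stochastic approximation. *Annals of Statistics*, 7, 1196-1221.

Le Goff, L. C., and Soulier, P. (2017). Parameter estimation of a two-colored urn model class. *International Journal of Biostatistics*, 13(1), 20160029.

Mitzenmacher, M., Oliveira, R., and Spencer, J. (2004). A scaling result for explosive processes. *Electronic Journal of Combinatorics*, 11, R31.

Oliveira, R. I. (2009). The onset of dominance in balls-in-bins processes with feedback. *Random Structures & Algorithms*, 34, 454-477.

Shah, V., Blanchet, J., and Johari, R. (2018). Bandit learning with positive externalities. *Advances in Neural Information Processing Systems*, 31.

Todorov, E. (2009). Efficient computation of optimal actions. *Proceedings of the National Academy of Sciences*, 106, 11478-11483.

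Zhou, T., Liu, J., Dong, C., and Deng, J. (2021). Incentivized bandit learning with self-reinforcing user preferences. *International Conference on Machine Learning*. arXiv:2105.08869.

# Technical Appendix

## Notation and regular variation

Write $B=\varepsilon^{-2}$, $\lambda=\log B$, and $\alpha=\rho-\frac12$, so that $\alpha\gamma=\rho-1$. Positive constants $c,C$ may change between lines. They do not depend on $\varepsilon$ or the date. The symbol $\Delta$ denotes a one-step increment, and expectations of increments are conditional on the past. Put

$$R(m)=\sum_{l\ge m}\frac1{g(l)},\qquad\omega(m)=\frac{R(m)}{\sqrt m}.$$

Karamata's theorem states that $\sum_{l\ge m}f(l)\sim mf(m)/(s-1)$ when $f$ is regularly varying with index $-s<-1$ (Bingham, Goldie, and Teugels, 1987). Hence

$$g(m)R(m)\sim\frac m{\rho-1},\qquad\sum_{l\ge m}\frac1{g(l)^2}\le C\omega(m)^2,\qquad\sum_{l\ge m}\frac1{\sqrt l\,g(l)}\le C\omega(m).\tag{N1}$$

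The functions $R$ and $\omega$ are nonincreasing and regularly varying, with indices $1-\rho$ and $-\alpha$. For counts tending to infinity and bounded $\beta$, it follows that

$$R(N_i)/q_i\sim R(N_j)/q_j\quad\Longleftrightarrow\quad N_i/N_j\sim w_i/w_j.\tag{N2}$$

## Appendix A. One Step Near the Tipping Point

Fix nonempty sets $S\subseteq A$ and a reference parameter $\beta_0$. Let $\pi$ be the probability vector proportional to $w(\beta_0)$ on $A$ and zero elsewhere. Let $\bar I=\operatorname{Cov}_\pi(x)$, which is positive definite on $V_A$.

Give $\mathbb R^A$ the inner product $\langle v,v'\rangle=\sum\pi_iv_iv_i'$ and norm $\|\cdot\|$. Define

$$X\vartheta=(x_i^\top\vartheta)_{i\in A},\qquad Y=(\log R(N_i))_{i\in A}.$$

Let $Q$ be the orthogonal projection onto mean-zero vectors supported on $S$. It subtracts the weighted mean on $S$ and deletes the other coordinates. Let $P$ be the orthogonal projection onto the centered versions of the vectors $X\vartheta$. Both annihilate constants, and $QX=QPX$.

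For $j\in A$, let $\xi_j=(\mathbf 1\{i=j\}/\pi_j-1)_{i\in A}$. For $j\notin A$, let $\xi_j=0$. Direct calculation gives

$$P\xi_j=PX\bar I^+(x_j-\bar x_A)\quad(j\in A),\qquad\kappa:=\operatorname{tr}(QP)=\operatorname{tr}(I_SI_A^+).\tag{A1}$$

If $J\sim\pi$, then $\xi_J$ has identity covariance on the mean-zero subspace. With $r=r(S,A)$ evaluated at $\beta_0$ and $\Gamma=Q((\rho-1)\mathrm{Id}+P)$, this gives

$$\mathbb E\|\Gamma\xi_J\|^2=(\rho-1)^2r,\qquad\mathbb E\langle\Gamma\xi_J,QP\xi_J\rangle=\rho\kappa,\qquad\mathbb E\|QP\xi_J\|^2=\kappa.\tag{A2}$$

Since $0\le\kappa\le|S|-1$,

$$|S|-1\le r(S,A)\le(|S|-1)\rho^2/(\rho-1)^2.\tag{A3}$$

**Lemma 1 - Local dynamics.** Suppose $|N/k-\pi|\le\delta$ and $|\vartheta-\beta_0|\le\delta$. Let the next recipient $J$ have any law $p$. Put $b=p-p^0(\vartheta)$, $U=(b_i/\pi_i)_{i\in A}$, and $y=Q(Y-X\vartheta)$. Uniformly as $k\to\infty$ and $\delta\to0$, we have $p^0(\vartheta)=\pi+o(1)$, $y=o(1)$, and

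$$Q\Delta Y=-\frac{\rho-1}k\big(Q\xi_J+o(1)\big),$$

$$\mathbb E\,Q\Delta Y=\frac{\rho-1}k\big(y-QU+o(\|y\|+|b|)\big)+O(k^{-2}).$$

*Proof.* The first two claims follow from $q_iw_i^\rho=w_i$ and (N2). For $i\in A$, let $h_i=1/(g(N_i)R(N_i))$. By (N1), $h_i=(\rho-1+o(1))/(k\pi_i)$. The identity $\Delta Y_i=\mathbf 1\{J=i\}\log(1-h_i)$ gives the formula for $Q\Delta Y$. It also gives

$$\mathbb E\Delta Y_i=-(p_i^0+b_i)h_i+O(k^{-2}).$$

The product $p_i^0h_i$ is exactly proportional to $\exp(-Y_i+x_i^\top\vartheta)$. On $S$ it therefore equals $c_ke^{-y_i}$ for a common $c_k=(\rho-1+o(1))/k$. Expand the exponential and apply $Q$, which removes the constant term. ∎

## Appendix B. Proof of Theorem 1, Part 1

### B.1 The policy

Fix $\tilde\gamma\in(\gamma,1)$ and an integer $H\ge1$. Put

$$k_j=\lceil B^{\tilde\gamma^{j+1}}\rceil\quad(0\le j\le H),\qquad M=\log\lambda,\qquad B'=\lceil\lambda B\rceil.$$

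**Pilot.** For $h_0=\lceil\sqrt\lambda\rceil$ rewards, set $u_i=-\log g(N_i)$. These recipients are independent logit draws. Regressing $\log(1+N_i)$ on $x_i$ and an intercept gives a consistent estimate $\tilde\beta$. Then award rewards directly until

$$N_i=\big\lceil h_0\,w_i(\tilde\beta)/\min_lw_l(\tilde\beta)\big\rceil\quad\text{for all }i.$$

The pilot uses $O_P(\sqrt\lambda)$ rewards. Each loses at most $-\log\min_ip_i^0$, so its total loss is $O_P(\sqrt\lambda\log\lambda)=o_P(\lambda)$.

Choose a chain $A_0\subseteq\cdots\subseteq A_H=A_{H+1}=\{1,\ldots,n\}$, with $A_0$ sufficient, that minimizes $\sum_{j<H}\tilde\gamma^jr(A_j,A_{j+1})$ at $\tilde\beta$. There are finitely many chains, so we may treat each separately. Initialize $\hat\beta=\tilde\beta$.

**Stages.** Run stages $j=H,H-1,\ldots,0$. In stage $j$, write $S=A_j$, $A=A_{j+1}$, and $k=\sum_{i\in A}N_i$. Unspecified subsidies are zero.

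*Handicap.* If $j<H$, put $h=k_{j+1}$. Set $u_i=-M/\sqrt h$ on $A\setminus S$ until $A$ has received $h$ further rewards. This step prevents a released agent from taking over the market.

*Steering.* While $k<k_j$, set

$$u=\frac2\gamma\,\tilde Q(Y-X\hat\beta).\tag{B1}$$

After each reward to an agent $J\in A$, update

$$\hat\beta\leftarrow\hat\beta+\frac1k\tilde I^+\Big(x_J-\sum_{i\in A}p_{i|A}(\hat\beta)x_i\Big).\tag{B2}$$

Here $\tilde Q$ and $\tilde I$ are $Q$ and $\bar I$ computed at $\tilde\beta$. The vector $p_{\cdot|A}$ is the regulated law before that reward, conditioned on $A$.

**Release.** After stage $0$, set $u=0$ permanently. Let $t_1$ and $t_2$ be the first dates at which all members of $A_0$ have at least $B'$ and $2B'$ rewards. Regress

$$\log\big[R(N_i(t_1))-R(N_i(t_2))\big],\qquad i\in A_0,\tag{B3}$$

on $x_i$ and an intercept, restricting the slope to $V_{A_0}$. Report $\psi$ at that slope. If this is undefined, report any value.

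### B.2 Exponential clocks

Let agent $i$ receive rewards in continuous time $\tau$ at rate $q_ig(N_i)e^{u_i}$. Agents outside the current set $A$ are unsubsidized and do not affect the policy. We can therefore run each agent until its own explosion, whether or not another has exploded. The actual market is the sequence of rewards before the first explosion.

Define the *forecast*

$$F_i(\tau)=\tau+R(N_i(\tau))/q_i,$$

frozen when $i$ explodes. Its final value is the explosion time. A reward lowers it by $1/(q_ig(N_i))$, so

$$dF_i=(1-e^{u_i})\,d\tau+d\mathcal M_i\tag{B4}$$

for a martingale $\mathcal M_i$. After a stopping time at which $N_i\ge m$, its quadratic variation is at most $C\omega(m)^2$ by (N1). Doob's inequality bounds all its later fluctuations by $O_P(\omega(m))$.

### B.3 One stage

Use Appendix A with $\beta_0=\beta$. Let $k_*$ be the value of $k$ when steering begins.

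**Lemma 2 - Steering.** In the clock construction, each stage $j$ has the following properties.

(a) At its end, the members of $S$ have counts of order $k_j$ with probability tending to one. Their forecasts differ by $O_P(\omega(k_j))$. The projection of $\hat\beta-\beta$ onto $V_S$ is $O_P(k_j^{-1/2})$.

(b) If $j<H$, the forecasts in $S$ move by $O_P(\omega(h))$ during the stage. At the end of the handicap, each forecast in $A\setminus S$ exceeds those in $S$ by at least $(cM-O_P(1))\omega(h)$.

(c) During steering, $\max\|u\|=o_P(1)$ and $p_{\cdot|A}=\pi+o_P(1)$ uniformly. Summing over rewards to $A$,

$$\tfrac12\sum\|u\|^2\le\alpha\,r(S,A)\log(k_j/k_*)+o_P(\lambda),\qquad\sum\|u\|=O_P(\sqrt{k_j}).$$

*Proof.* We use downward induction on $j$. Put

$$W=Q(Y-X\hat\beta),\qquad Z=PX(\hat\beta-\beta),\qquad V=\|W\|^2+16\rho^2\|Z\|^2.$$

Then $Q(Y-X\beta)=W+QZ$.

*Initial state.* In stage $H$, $k_*$ has order $\sqrt\lambda$, and $V_{k_*}=o_P(1)$ by (N2).

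For $j<H$, property (a) of the preceding stage applies to the present set $A$. Its counts remain of order $h$ during the handicap. With probability tending to one, the handicap therefore lasts for clock time of order $h/g(h)$, which is the order of $R(h)$. By (B4), each handicapped forecast gains a drift of order $M\omega(h)$. All martingale terms are $O_P(\omega(h))$. This proves the second claim in (b). It also gives $k_*\asymp h$ and $V_{k_*}=O_P(1/h)$.

*Stability.* Fix a small $\delta>0$ and work on $|\tilde\beta-\beta|\le\delta$. Stop the analysis if $\|Z\|>\delta$ or if $|N_i/k-\pi_i|>\delta$ for some $i\in A$. In the next displays, $o(1)$ vanishes as $\varepsilon\to0$ and then $\delta\to0$. Constants do not depend on $\delta$.

Since $\tilde Q=\tilde QQ$, rule (B1) gives $u=(2/\gamma)W+o(\|W\|)$. Apply Lemma 1 to the submarket $A$ at $\vartheta=\beta$. There $U=(2/\gamma)W+o(\|W\|)$, and $2(\rho-1)/\gamma=2\rho-1$. Linearizing (B2) and using (A1), we obtain, per reward to $A$,

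$$\Delta W=-\frac{\Gamma\xi_J+o(1)}k,\qquad\Delta Z=\frac{P\xi_J+o(1)}k,$$

$$\mathbb E\Delta W=\frac\rho k(QZ-W)+\text{error},\qquad\mathbb E\Delta Z=-\frac Zk+\text{error}.\tag{B5}$$

Each error is $o(\sqrt V)/k+O(k^{-2})$. Since $2\rho\|W\|\|Z\|\le V/4$, for small $\delta$ we have

$$\mathbb E\Delta V\le-\frac{3V}{2k}+\frac C{k^2}.$$

Thus the stopped process $V_k+C/(k-1)$ is a nonnegative supermartingale, and $\sup V=o_P(1)$. Iterating the same inequality gives

$$\mathbb E[V_k;\text{ not stopped}\mid\text{initial state}]\le CV_{k_*}(k_*/k)^{3/2}+C/k.\tag{B6}$$

Up to stopping, it follows that $\sum V=O_P(\lambda)$, $\sum\sqrt V=O_P(\sqrt{k_j})$, and $V_{k_j}=O_P(1/k_j)$.

The mean clock time between rewards to $A$ is at most $C/g(k)$. For $j<H$, (B6) and (N1) therefore give $\int\|u\|\,d\tau=O_P(\omega(h))$ over the steering period. By (B4), every forecast in $A$ moves by $O_P(\omega(h))$ during that period.

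*Stopping is unlikely.* The bound on $\sup V$ controls $Z$. In stage $H$ it also controls the shares through (N2), because $S=A$. For $j<H$, the forecasts in $A$ differ by $O_P(M\omega(h))$, up to and including the stopping reward. This is $o_P(R(k_j))$, because $\alpha\tilde\gamma>\rho-1$. The quantities $R(N_i)/q_i$ are then asymptotically equal, and (N2) controls the shares. The probability of stopping therefore tends to zero for every small $\delta$. This proves everything except the first sum in (c).

*The exact constant.* Equations (A2) and (B5) give, up to errors $o(V+1/k)$,

$$\begin{aligned}
\mathbb E\Delta(k\|W\|^2)&=-(2\rho-1)\|W\|^2+2\rho\langle W,QZ\rangle+(\rho-1)^2r/k,\\
\mathbb E\Delta(k\langle W,QZ\rangle)&=-\rho\langle W,QZ\rangle+\rho\|QZ\|^2-\rho\kappa/k,\\
\mathbb E\Delta(k\|QZ\|^2)&=-\|QZ\|^2+\kappa/k.
\end{aligned}$$

The nonnegative quantity $G=k(\|W\|^2+2\langle W,QZ\rangle+2\rho\|QZ\|^2)$ therefore satisfies

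$$\mathbb E\Delta G=-(2\rho-1)\|W\|^2+(\rho-1)^2r/k+o(V+1/k).$$

Its initial value is $O_P(\sqrt\lambda)$. Its increments are $O(\sqrt V+1/k)$, so its martingale part is also $O_P(\sqrt\lambda)$. Sum over $k$ and let $\delta\to0$ to obtain

$$(2\rho-1)\sum\|W\|^2\le(\rho-1)^2r\log(k_j/k_*)+o_P(\lambda).$$

Finally, $\frac12\|u\|^2=(2/\gamma^2+o(1))\|W\|^2$, and $2(\rho-1)^2/(\gamma^2(2\rho-1))=\alpha$. ∎

### B.4 Accuracy after release

By Lemma 2(a) and (B4), all forecasts in $A_0$ remain within $O_P(\omega(k_0))$ of one value $F$ after release. Agent $i\in A_0$ therefore reaches count $2B'$ at time

$$F-R(2B')/q_i+O_P(\omega(k_0)),$$

and explodes at time $F+O_P(\omega(k_0))$. Since $\omega(k_0)=o(R(B'))$, all members reach $2B'$ before any of them explodes, with probability tending to one.

Every other agent was handicapped in some stage and is unsubsidized afterward. Its forecast then exceeded those in $A_0$ by $(cM-O_P(1))\omega(h)$. All later movements of these forecasts total $O_P(\omega(h))$. Since $M\to\infty$, that agent explodes after the members of $A_0$, with probability tending to one. The clock construction thus agrees with the actual market through $t_2$.

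Let $\tau_1,\tau_2$ be the clock times of $t_1,t_2$. By (B4),

$$R(N_i(t_1))-R(N_i(t_2))=q_i\big(\tau_2-\tau_1+O_P(\omega(B'))\big).$$

The last agent to reach $B'$ goes from exactly $B'$ to at least $2B'$ between these times. Hence $\tau_2-\tau_1\ge cR(B')$ with probability tending to one. The responses (B3) equal $x_i^\top\beta$ plus a common constant plus $O_P(B'^{-1/2})=o_P(\varepsilon)$. Because $A_0$ is sufficient and $\psi$ is locally Lipschitz, $\hat\psi-\psi(\beta)=o_P(\varepsilon)$.

### B.5 Total cost

Let $p^{(s)}$ be the law under subsidy $su$. Then $\mathrm{KL}(p\|p^0)=\int_0^1s\operatorname{Var}_{p^{(s)}}(u)\,ds$. For $|u|_\infty\le1$, we have

$$\mathrm{KL}(p\|p^0)\le\tfrac12e^{2|u|_\infty}\sum_ip_iu_i^2,\qquad\mathrm{TV}(p,p^0)\le C\sum_ip_i|u_i|.$$

These costs accrue at every date, including dates won outside $A$. To account for this, let $a_t\in[0,1]$ be predictable, and suppose $\sum a_t\mathbf 1\{J_{t+1}\in A\}=O_P(v)$ for a deterministic $v\ge1$. This sum differs from $\sum a_tp_t(A)$ by $O_P(\sqrt v)$. Indeed, if we stop when the first sum exceeds $Cv$, the difference is a martingale with second moment at most $Cv+1$.

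Apply this with $a_t=\sum_ip_{i|A}u_i^2$ and with $a_t=\sum_ip_{i|A}|u_i|$. Each handicap adds $O_P(M^2)$ to $L$ and $O_P(M\sqrt h)$ to $D$. Lemma 2(c) and (A3) now give

$$\frac L\lambda\le\alpha\tilde\gamma(1-\tilde\gamma)\sum_{j<H}\tilde\gamma^jr(A_j,A_{j+1})+C\tilde\gamma^H+o_P(1),$$

$$D=O_P(\sqrt{k_0})=O_P(\varepsilon^{-\tilde\gamma}).$$

The selected chain asymptotically minimizes the finite sum at $\beta$, because $\tilde\beta$ is consistent. As $\tilde\gamma\downarrow\gamma$ and $H\to\infty$, the minimized bound tends to $\Pi(\beta)/2$. This convergence is uniform in $\beta$ by (A3). Choose $\tilde\gamma<\gamma+\eta$ and $H$ accordingly. Since $\lambda=2\log(1/\varepsilon)$, part 1 follows. ∎

## Appendix C. Proof of Theorem 1, Parts 2 and 3

Fix any family of policies and estimators. For each insufficient set $S$, choose $v_S\perp V_S$ such that $\partial_{v_S}\psi$ is not identically zero. By analyticity, all these derivatives are nonzero at almost every point. Fix such a point $\beta_0$.

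Draw $\beta$ from $\mathcal N(\beta_0,\lambda^{-1}\mathrm{Id})$ and let $\mathbb P$ be the joint law of parameter and history. The event $|\beta-\beta_0|\le\lambda^{-1/4}$ has probability tending to one. Call $|\hat\psi-\psi(\beta)|\le\varepsilon$ *success*. Define the survivor sets

$$A(s)=\{i:N_i(\infty)\ge B^s\}.$$

They are nonempty and decrease with $s$.

### C.1 Precision requires survival

**Lemma 3 - Survivors.** For each $s\in(0,1)$, $\mathbb P(\text{success},\ A(s)\text{ insufficient})\to0$.

*Proof.* Fix an insufficient $S$ and write $v=v_S$. Let $T$ be the first date at which an agent outside $S$ reaches $B^s$. Since $x_i^\top v$ is constant on $S$, for $|h|\le1$,

$$\mathrm{KL}\big(p_t(\beta)\,\|\,p_t(\beta+hv)\big)\le Ch^2\sum_{i\notin S}p_{it}(\beta).$$

The chain rule bounds the divergence between the laws stopped at $T$ by $Ch^2B^s$.

Fix an integer $m$ and put $\beta_l=\beta+lC_0\varepsilon v$ for $1\le l\le m$. For a large constant $C_0$ and $\beta$ near $\beta_0$, the values $\psi(\beta_l)$ are more than $2\varepsilon$ apart. The events

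$$E_l=\{T=\infty,\ |\hat\psi-\psi(\beta_l)|\le\varepsilon\}$$

are disjoint and are determined by the stopped history. Since $\varepsilon^2B^s\to0$, Pinsker's inequality gives $\sum_l\mathbb P_{\beta_l}(E_l)\le1+o(1)$.

Translation by $O(\varepsilon)$ changes the prior by $o(1)$ in total variation. Integrating gives $\mathbb P(\text{success},A(s)=S)\le1/m+o(1)$. Let $m\to\infty$ and sum over $S$. ∎

### C.2 Cheap survival requires balance

Write $\mathrm{KL}_t$ and $\mathrm{TV}_t$ for the terms in (2). To treat both costs together, fix $s_0\in(0,1)$ and put

$$\ell_t=\min\{\mathrm{KL}_t,\ B^{-s_0/2}\mathrm{TV}_t\},\qquad\Lambda=\sum_t\ell_t.$$

**Lemma 4 - Balance.** Outside an event of vanishing probability, $\Lambda\le\lambda^2$ implies the following. For all $s\le1$, all $i,j\in A(s)$, and every date with $m=\min(N_i,N_j)\in[B^{s_0},B^s]$,

$$\big|R(N_i)/q_i-R(N_j)/q_j\big|\le C\big(\lambda^2\omega(m)+R(B^s)\big).\tag{C1}$$

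*Proof.* Condition on $\beta$ near $\beta_0$. Let $\Phi_t$ be the difference inside the absolute value. Because $p_i^0/(q_ig(N_i))$ is the same for all agents,

$$|\mathbb E\Delta\Phi_t|\le C\sum_{l\in\{i,j\}}\frac{|p_{lt}-p^0_{lt}|}{g(N_l(t))}.$$

First let $m\in[B^{s_0}/2,B]$ be a power of two, and let $T$ be the first date at which both counts are at least $m$. By (N1),

$$\Xi=\sum_{t\ge T}\sum_{l\in\{i,j\}}\frac{p_{lt}}{g(N_l(t))^2}\quad\text{satisfies}\quad\mathbb E\Xi\le C\omega(m)^2.$$

The martingale part of $\Phi$ after $T$ has second moment at most $C\mathbb E\Xi$. Except with probability $O(\lambda^{-2})$, it stays within $\lambda\omega(m)$ and $\Xi\le\lambda^2\omega(m)^2$. A union bound covers all pairs and the $O(\lambda)$ values of $m$.

At dates with $\ell_t=\mathrm{KL}_t$, the Hellinger inequality gives $|p_{lt}-p_{lt}^0|\le2\sqrt{p_{lt}\ell_t}+\ell_t$. At other dates, this difference is at most $B^{s_0/2}\ell_t$. By Cauchy-Schwarz, the total absolute drift after $T$ is at most

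$$C\big(\sqrt{\Xi\Lambda}+B^{s_0/2}\Lambda/g(m)\big)\le C\lambda^2\omega(m).$$

Thus any two values of $\Phi$ after $T$ differ by at most $C\lambda^2\omega(m)$. If both agents eventually reach $B^s$, then eventually $|\Phi|\le CR(B^s)$. Rounding a general $m$ down to a power of two completes the proof. ∎

### C.3 The cost of balance

**Lemma 5 - Cost of one window.** Fix $0<s_0<a<a'<s_1<\gamma$ and nonempty sets $S\subseteq A$. Let

$$E=\{\Lambda\le\lambda^2,\ \ A(s_0)=A(s_1)=A,\ \ S\subseteq A(s_1/\gamma)\}.$$

With $r=r(S,A)$ evaluated at $\beta_0$, for every $\eta'>0$,

$$\mathbb P\Big(E,\ \sum_{B^a\le t<B^{a'}}\ell_t<\big(\alpha r(a'-a)-\eta'\big)\lambda\Big)\to0.$$

*Proof.* Remove from $E$ the exceptional event of Lemma 4 and the event $|\beta-\beta_0|>\lambda^{-1/4}$. The *window* consists of the dates from $\lceil B^a\rceil$ through $\lceil B^{a'}\rceil$.

Let $\mathcal G_t$ be generated by the seed, the history through $t$, and the component of $\beta$ orthogonal to $V_A$. Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $\beta$ given $\mathcal G_t$. Expectations of increments below are conditional on $\mathcal G_t$.

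*Step 1: the posterior.* All estimates in this step are uniform on $E$. While the smallest count $m$ in $A$ lies between $B^{s_0}$ and $\lceil B^{a'}\rceil$, the right side of (C1) with $s=s_1$ is $o(R(m))$. By (N2), the counts in $A$ are asymptotically proportional to $\pi$. The other agents never reach $B^{s_0}$. In particular, $m$ reaches $B^{s_0}$ by date $O(B^{s_0})$.

It follows that $N(t)/t\to\pi$ and $p_t^0(\beta)\to\pi$ uniformly for $B^{(s_0+a)/2}\le t\le\lceil B^{a'}\rceil$. For each fixed $\delta>0$, at most $O(\lambda^2B^{s_0/2})$ dates have $\mathrm{TV}_t>\delta$. Therefore, throughout the window,

$$\frac1t\sum_{t'<t}|p_{t'}(\beta)-\pi|\to0.$$

The log posterior is concave on a translate of $V_A$. Its gradient at the true $\beta$ is the projection onto $V_A$ of

$$\sum_ix_i\Big(N_i(t)-\sum_{t'<t}p_{it'}(\beta)\Big)-\lambda(\beta-\beta_0),$$

which is $o(t)$. Its Hessian is the restriction to $V_A$ of $-\sum_{t'<t}\operatorname{Cov}_{p_{t'}}(x)-\lambda\mathrm{Id}$. This equals $-t(\bar I+o(1))$ on every shrinking neighborhood of $\beta$. Here we use that changing the parameter by $o(1)$ multiplies every choice probability by $1+o(1)$, whatever the subsidy.

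The posterior mode is consequently within $o(1)$ of $\beta$. Center at the mode and rescale by $\sqrt t$. The log density, less its maximum, converges locally uniformly to $-\frac12v^\top\bar Iv$. Concavity then bounds it above by $C-2|v|$ for small $\varepsilon$. Dominated convergence gives a deterministic $\delta_\varepsilon\to0$ such that

$$|N(t)/t-\pi|+|\mu_t-\beta_0|+|t\Sigma_t-\bar I^+|\le\delta_\varepsilon,\qquad\mathbb E\big[e^{\sqrt t|\beta-\mu_t|}\mid\mathcal G_t\big]\le C.\tag{C2}$$

If $V_A=\{0\}$, the posterior is a point mass and the same conclusion holds. Call a date *regular* if (C2) holds. Regularity is $\mathcal G_t$-measurable. On $E$, every date in the window is regular.

*Step 2: the observable imbalance.* Fix a regular date in the window. Put

$$\hat p=p_t(\mu_t),\qquad\hat p^0=p_t^0(\mu_t),\qquad b=\hat p-\hat p^0,\qquad U=(b_i/\pi_i)_{i\in A},$$

and let $\hat x=\sum_i\hat p_ix_i$. Uniformly over subsidies and over $j$ with $\hat p_j>0$,

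$$p_{jt}(\beta)/\hat p_j=1+(x_j-\hat x)^\top(\beta-\mu_t)+O\big(|\beta-\mu_t|^2e^{C|\beta-\mu_t|}\big).$$

By (C2), the next recipient has predictive probabilities $\hat p_j(1+O(1/t))$. Bayes' rule gives

$$\Delta\mu=\Sigma_t(x_J-\hat x)+O(t^{-3/2}).$$

Also $\mathbb E\Delta\mu=0$ exactly, since the posterior mean is a martingale. Define

$$z_t=\frac{\sqrt t}{\rho-1}\,Q(Y_t-X\mu_t).$$

Lemma 1 gives $z_t=o(\sqrt t)$, so $\Delta z=O(t^{-1/2})$. For $J\in A$, Lemma 1 and (A1) give

$$\sqrt t\,\Delta z=-\Gamma\xi_J/(\rho-1)+o(1)+O(|b|).$$

Using (A2) and the drift formula of Lemma 1 at $\vartheta=\mu_t$, we obtain

$$\begin{aligned}
\mathbb E\Delta z&=\frac{\alpha z}t-\frac{QU}{\sqrt t}+o\Big(\frac{\|z\|}t+\frac{|b|}{\sqrt t}\Big)+O(t^{-3/2}),\\
\mathbb E\|\Delta z\|^2&=\frac{r+o(1)+O(|b|)}t.
\end{aligned}\tag{C3}$$

*Step 3: a Lyapunov inequality.* Fix a large $K$ and put

$$f(z)=K\log(1+\alpha\|z\|^2/K),\qquad\nu=(1+\alpha\|z\|^2/K)^{-1}.$$

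The first three derivatives of $f$ are bounded, and so is $\|z\|\|\nabla f\|$. Moreover, $\nabla f=2\alpha\nu z$, and

$$\nabla^2f\succeq2\alpha\big(1-3(1-\nu)\big)\mathrm{Id},\qquad\alpha\langle\nabla f,z\rangle-\tfrac12\|\nabla f\|^2=2\alpha K(1-\nu)^2.$$

Minimizing a quadratic in $1-\nu$ shows that

$$2\alpha K(1-\nu)^2+\alpha r\big(1-3(1-\nu)\big)\ge c_K:=\alpha r-\frac{9\alpha r^2}{8K}.$$

Taylor's formula and (C3) therefore give

$$t\,\mathbb E\Delta f\ge c_K+\tfrac12\|\nabla f\|^2-\sqrt t\,\langle\nabla f,U\rangle-o(1)(1+\sqrt t\,|b|).$$

We may either complete the square or use the bound on $\nabla f$. The result is

$$\mathbb E\Delta f\ge\frac{c_K-o(1)}t-\min\Big\{\tfrac12\|U\|^2+o(|b|^2),\ \frac{C_K|b|}{\sqrt t}\Big\}.\tag{C4}$$

We next compare this minimum with $\ell_t$. Write

$$\mathrm{KL}(\hat p\|\hat p^0)=\sum_i\hat p_i^0\,\varphi(\hat p_i/\hat p_i^0),\qquad\varphi(y)=y\log y-y+1\ge0.$$

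This is always at least $c|b|^2$. If $|b|\le t^{-1/4}$, the terms in $A$ show that it is also at least $(\frac12-o(1))\|U\|^2$. If $|b|>t^{-1/4}$, then $|b|/\sqrt t=o(|b|^2)$. In both cases, the minimum in (C4) is at most $(1+o(1))\mathrm{KL}(\hat p\|\hat p^0)$.

To pass from $\mu_t$ to the true parameter, use the comparison argument of Holley and Stroock (1987). With $v=e^u$ and expectations under $p^0$,

$$\mathrm{KL}(p\|p^0)=\frac{\min_{y>0}\mathbb E[y\varphi(v/y)]}{\mathbb Ev},\qquad\mathrm{TV}(p,p^0)=\frac{\mathbb E|v-\mathbb Ev|}{2\mathbb Ev}.$$

The last numerator is within a factor of two of $\min_y\mathbb E|v-y|$. All these integrands are nonnegative. On $E$, replacing $\mu_t$ by $\beta$ multiplies each $p_i^0$ by $1+o(1)$. It therefore changes KL by a factor $1+o(1)$ and TV by a bounded factor. Since $t^{-1/2}=o(B^{-s_0/2})$, we conclude that on $E$,

$$\mathbb E\Delta f\ge\frac{c_K-o(1)}t-(1+o(1))\ell_t.\tag{C5}$$

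*Step 4: summation.* The martingale that sums $\Delta f-\mathbb E\Delta f$ over regular dates in the window has variance at most $\sum C_K/t=O(\lambda)$. It is therefore $o_P(\lambda)$.

At the last date $t=\lceil B^{a'}\rceil$, apply (C1) to pairs in $S$ with $s=s_1/\gamma$. Because $R(B^{s_1/\gamma})=B^{-\alpha s_1+o(1)}=o(\omega(t))$, we have

$$\|Q(Y_t-X\beta)\|\le C\lambda^2/\sqrt t\quad\text{on }E.$$

By (C2), the probability that this date is regular and $|\beta-\mu_t|>\lambda/\sqrt t$ tends to zero. Outside that event, the terminal value of $f$ on $E$ is $O(\log\lambda)$. Its initial value is nonnegative. Summing (C5) gives

$$(1+o(1))\sum\ell_t\ge c_K(a'-a)\lambda-o_P(\lambda)\quad\text{on }E.$$

Take $K$ large enough for the given $\eta'$. ∎

### C.4 Assembling the windows

Fix a small mesh $\zeta>0$. For each integer $l\ge2$ with $(l+2)\zeta<\gamma$, take

$$(s_0,a,a',s_1)=\big((l-1)\zeta,\ l\zeta,\ (l+1)\zeta,\ (l+2)\zeta\big).$$

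Call the window *clean* if both $A(s)$ and $A(s/\gamma)$ are constant on $[s_0,s_1]$. Each changes at most $n-1$ times, so at most $8n$ windows are not clean. There are finitely many windows and pairs of sets. Lemma 5 thus applies to all of them simultaneously.

**Deadweight loss.** Suppose $L\le\lambda^2$. Then $\Lambda\le\lambda^2$ for every choice of $s_0$. Add the bounds for the clean windows and use (A3). Outside an event of vanishing probability,

$$\begin{aligned}
\frac L\lambda&\ge\alpha\int_0^\gamma r\big(A(s/\gamma),A(s)\big)\,ds-C\zeta\\
&=(\rho-1)\int_\gamma^1\sum_{j\ge0}\gamma^j\,r\big(A(\gamma^jy),A(\gamma^{j+1}y)\big)\,dy-C\zeta.
\end{aligned}$$

The equality substitutes $s=\gamma^{j+1}y$ on each interval $(\gamma^{j+2},\gamma^{j+1}]$. The constant $C$ does not depend on $\zeta$.

By Lemma 3, we may assume on success that $A(1-\zeta)$ is sufficient. For every $y\le1-\zeta$, the sets $A(y)\subseteq A(\gamma y)\subseteq\cdots$ then form an admissible chain in (4). Hence

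$$L/\lambda\ge\Pi(\beta_0)/2-C\zeta.$$

Choose $\zeta$ small and use the continuity of $\Pi$. The event in part 2 has $\mathbb P$-probability tending to zero.

**Diverted transactions.** Suppose $D\le\varepsilon^{-\gamma+\eta}=B^{(\gamma-\eta)/2}$. Choose $\zeta$ so small that more than $8n$ windows have $s_0\ge\gamma-\eta$. One of them is clean, and for that window $\Lambda\le1$.

On success, Lemma 3 lets us assume that $S=A(s_1/\gamma)$ is sufficient. Thus $|S|\ge2$ and $r\ge1$. Outside an event of vanishing probability, Lemma 5 requires $\Lambda\ge\alpha\zeta\lambda/2$, a contradiction for small $\varepsilon$. The event in part 3 therefore also has $\mathbb P$-probability tending to zero.

**Removing the prior.** Let $\phi_\varepsilon(\beta)\in[0,1]$ be the integrand in part 2 or part 3. We have shown that its convolution with $\mathcal N(0,\lambda^{-1}\mathrm{Id})$ tends to zero at almost every $\beta_0$. Integrate over the unit neighborhood of $\Theta$. This integral tends to zero by dominated convergence. By Fubini's theorem, it is at least $(1-o(1))\int_\Theta\phi_\varepsilon$. Parts 2 and 3 follow. ∎

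## Appendix D. Auxiliary Results

### D.1 Proof of Corollary 1

Every set in an admissible chain has at least $\sigma+1$ members, so (A3) gives the lower bound. A constant chain at a smallest sufficient set gives the upper bound.

If the profiles are affinely independent, $P$ projects onto all mean-zero vectors. Then $\kappa=|S|-1$, and the upper bound in (A3) is an equality for every pair $S\subseteq A$. A duopoly has distinct profiles and $\sigma=1$. ∎

### D.2 Proof of Proposition 1

Lemma 3 uses no property of $g$ other than positivity. Fix $s\in(0,1)$ and take $\beta_0$ inside the ball. There are parameters $\beta_\varepsilon\to\beta_0$ at which, with probability tending to one, two agents reach $m=\lceil B^s\rceil$ rewards. Call this event $E$.

In the unregulated clock construction, $E$ requires two agents $i,j$ to reach $m$ before either explodes. Their explosion times then differ by at most the sum of their holding times from level $m$ onward. That sum has mean at most $CR(m)$. The first holding time of $i$ has bounded density and is independent of all other holding times. Conditioning on those other times shows that $E$ has unregulated probability at most $CR(m)\le Ce^{-cm}$.

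By the chain rule, $\mathbb E_\beta L$ is the relative entropy of the regulated history with respect to the unregulated one. Data processing on $E$ gives

$$\mathbb E_{\beta_\varepsilon}L\ge\mathbb P_{\beta_\varepsilon}(E)\,(cm-\log C)-\log2=(c-o(1))\,\varepsilon^{-2s}.$$

Since $s<1$ is arbitrary, the proposition follows. ∎
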